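# Bounding the Propagation of Bounded-Arity Invariants for Time-Series Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunction of time-series constraints is commonly propagated by giving each constraint its own register automaton and linking the registers by invariants. We ask whether a good enough database of invariants can make this propagation complete when the domains of the signature variables are restricted. We allow a model any auxiliary variables, all true invariants of bounded arity, and polynomially many clauses, and we charge it only for the total size of its domains. For $k$ constraints with incremental automata on a signature of length $n$, we determine the worst-case exponent of $n$ in the size needed to refute every infeasible instance. It is $k+1$ if the invariants are propagated to range consistency, and $k$ if they are propagated to domain consistency. The lower bounds are unconditional and hold for explicit conjunctions. Below these exponents, every search that branches on signature variables has superpolynomial size on some instance. In particular, for three constraints of the time-series catalogue, no database of bounded-arity invariants makes the usual quadratic-size model complete.

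## 1 Introduction

We determine how large a model must be before invariants can propagate a conjunction of $k$ time-series constraints completely. Unfolding the register values into states gives complete propagation with a graph of size $O(n^{k+1})$. Arafailova, Beldiceanu and Simonis [5] avoid this product. They keep the automata separate, and recover part of the lost propagation from a database of linear and non-linear invariants posted on every suffix.

Their work studies how tight the invariants are when all signatures are allowed. In a larger problem, side constraints and branching decisions remove values from the signature variables. *Can a better database then replace the unfolding?*

To make the answer independent of any synthesis method, we give the model every true invariant of bounded arity at no cost. We also let it choose its auxiliary variables freely. Its *size* is the sum of the sizes of its domains, which is $O(n^2)$ for the models of [5].

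The contributions of this paper are:

- First, Section 4 adapts standard constructions to any $k$ constraints with incremental automata. Size $O(n^{k+1})$ suffices with clauses alone. For $k\ge2$, size $O(n^k)$ suffices with domain-consistent ternary invariants.
- Second, Sections 5 to 7 prove, for an explicit conjunction of $k$ constraints, that the exponent $k+1$ is optimal under range consistency, and that the exponent $k$ is optimal under domain consistency. The exponent $k$ is also optimal for two, three and four constraints taken from the catalogue [4]. These bounds allow invariants of any fixed arity and polynomially many clauses.
- Third, the same sections show that, for these conjunctions, lowering the exponent by any constant forces superpolynomial search, whatever the order in which the signature variables are labelled.

Exact regular counting is NP-hard when the automaton is part of the input [10], whereas our automata are fixed. The closest earlier work is that of Bessiere, Katsirelos, Narodytska and Walsh [11]. They show that CNF decompositions and monotone circuits are polynomially equivalent, and deduce that ALLDIFFERENT has no polynomial decomposition achieving domain consistency. Their translation charges for every constraint and does not preserve exponents, so it does not settle the case of a fixed conjunction, which has a polynomial decomposition. The sharp bounds for encodings of cardinality constraints in [16, 17] are linear. For monotone circuits, nearly tight polynomial bounds are known for small cliques [1], for orthogonal vectors [12] and for Boolean convolution [14]. These bounds count gates, while our models get their bounded-arity constraints for free. We know of no earlier superlinear lower bound for decomposing a fixed conjunction of time-series constraints.

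Our proof borrows several ideas from circuit complexity and additive combinatorics. Assembling many solutions into a spurious one follows the approximation method [1, 20] in its fusion form [15]. Our *pieces* resemble spread families [3] and the parts of density-restoring partitions [13]. The treatment of bounds is in the spirit of monotone real circuits [19], and our random lists are a variant of Ruzsa's niveau sets [21].

## 2 Background

This section recalls time-series constraints and their automata, and introduces the conjunctions used in the lower bounds.

### 2.1 Defining the Constraints

The *signature* of a series $X_1,\dots,X_{n+1}$ is the word $S_1\cdots S_n$ over $\Sigma=\{<,=,>\}$ that compares consecutive values. Throughout, $n$ is the length of the signature.

An *occurrence* of a regular expression $\sigma$ is a factor of the signature that matches $\sigma$. It is *maximal* if no other occurrence contains it. The result of $\mathrm{NB}\_\sigma$ is the number of maximal occurrences, and the result of $\mathrm{SUM\_WIDTH}\_\sigma$ is the sum of their widths [8]. A conjunction of $k$ such constraints defines a map $R=(R_1,\dots,R_k)\colon\Sigma^n\to\mathbb N^k$.

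**Definition 1 (the conjunctions $\Gamma_k$ and $\Delta_k$).** For $k\ge1$, let $\Gamma_k$ be the conjunction of $\mathrm{NB}\_\sigma_1,\dots,\mathrm{NB}\_\sigma_k$, where
$$\sigma_\ell\;=\;{>}{>}({<}|{=})^*\ \big|\ {<}{=}^{\ell}{<}.$$
For $1\le k\le4$, let $\Delta_k$ be the conjunction of the SUM_WIDTH constraints of the first $k$ catalogue patterns below. For each of them, an occurrence of $L$ letters has width $L-1$.

| Result | Pattern | Regular expression |
|---|---|---|
| $R_1$ | proper plateau | ${<}{=}^+{>}$ |
| $R_2$ | proper plain | ${>}{=}^+{<}$ |
| $R_3$ | summit | $({<}({<}\mid{=})^*)^*{<}{>}(({>}\mid{=})^*{>})^*$ |
| $R_4$ | gorge | $({>}({>}\mid{=})^*)^*{>}{<}(({<}\mid{=})^*{<})^*$ |

### 2.2 Incremental Automata

Following [5], an *incremental automaton* is a deterministic automaton with a main register $A_0$, whose last value is the result, and with potential registers $A_1,\dots,A_r$, where $r\ge0$. We assume that it accepts every signature. The initial values are natural numbers, and each transition performs simultaneous updates
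$$A_0\leftarrow A_0+e_0+\sum_{p\ge1} e''_pA_p,\qquad A_p\leftarrow e_p+e'_pA_p\quad(p\ge1),$$
with natural constants satisfying $e'_p+e''_p\le1$.

The constraints of $\Delta_4$ have incremental automata [5, Section 4]. So does $\mathrm{NB}\_\sigma_\ell$, with a single register. Indeed, every factor ${>}{>}$ starts exactly one maximal occurrence. A factor ${<}{=}^\ell{<}$ is maximal unless the last $>$ before it is the second letter of a factor ${>}{>}$.

## 3 Types of Models and Main Results

We first define what a model may contain, then how it is propagated and searched.

**Definition 2 (vocabulary, invariant).** A *vocabulary* is a finite set of variables, each of which is a function $y\colon\Sigma^n\to\mathbb Z$. It includes $S_1,\dots,S_n$, with letters coded by integers, and $R_1,\dots,R_k$. The domain of $y$ is its image, and the *size* of the vocabulary is the sum of the sizes of the domains. An *invariant* is a relation on some of the variables that their values satisfy for every $w\in\Sigma^n$. A *clause* is an invariant written as a disjunction of *literals* $y=x$.

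Any reformulation in which every signature extends to a solution fits this definition: choose one extension for each signature. Conditions such as $y\ne x$ and $y\le x$ are disjunctions of literals, so they may appear in clauses.

A *store* $D$ gives each variable $y$ a non-empty subset $D(y)$ of its domain. Consider an invariant involving $y$, and a value $x\in D(y)$. A *domain support* for $x$ is a tuple of the invariant with $y=x$ and with $y'\in D(y')$ for each of its other variables $y'$. A *range support* only requires $\min D(y')\le y'\le\max D(y')$.

**Definition 3 (range model, domain model).** A *model of arity $a$* consists of a vocabulary, any set of invariants on at most $a$ variables each, and a set of clauses of any length. Its size is that of its vocabulary.

- In a *range model*, a store is *stable* if all its values have domain supports in the clauses and range supports in the other invariants.
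- In a *domain model*, a store is *stable* if all its values have domain supports in both.

Bounds propagation never removes a value from a stable store, and neither does unit propagation. Lower bounds for range models therefore apply to both techniques, and in particular to CNF encodings. Lower bounds for domain models also hold for range models.

**Definition 4 (instance, search tree).** An *instance* is a store that restricts only the signature and result variables. It is *feasible* if it contains the letters and the results of some signature. A model *refutes* an instance if the instance contains no stable store, and is *complete* if it refutes every infeasible instance.

A *search tree* for an instance is a binary tree of instances with that instance at its root. Each inner node splits the domain of one signature variable into two non-empty parts, and each leaf is refuted.

**Example 1 (the usual model).** The reformulation of [9] has a variable for each state and each register at each position. Using it for both prefixes and suffixes gives $O(n)$ variables with $O(n)$ values each. The series variables can be included, since every signature is realised with values in $[0,n]$.

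Add, for every position $i$, the strongest invariant linking the results to the states and registers at $i$. Suppose that the results and $S_1,\dots,S_i$ are fixed, and that the remaining letters are unrestricted. Propagation then fixes all variables of this invariant, and fails exactly when no completion exists. So a perfect database is complete for these particular instances. △

We can now state the two main theorems.

**Theorem 1 (upper bounds).** *Every fixed conjunction of $k$ constraints with incremental automata has*

1. *a complete range model of size $O(n^{k+1})$ that consists of $O(n^{k+1})$ clauses;*
2. *a complete domain model of arity $3$, without clauses, of size $O(n^k)$ if $k\ge2$ and $O(n\log n)$ if $k=1$.*

**Theorem 2 (lower bounds).** *Fix integers $k,a,c\ge1$ and a real $\varepsilon>0$, and let $n$ be large enough. Consider a model of arity $a$ with at most $n^c$ clauses that is either*

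1. *a range model of size at most $n^{k+1-\varepsilon}$ for $\Gamma_k$, or for $\Delta_1$ when $k=1$; or*
2. *a domain model of size at most $n^{k-\varepsilon}$ for $\Gamma_k$, or for $\Delta_k$ when $k\le4$.*

*Then there is an infeasible instance for which every search tree has at least $n^c$ leaves. In particular, the model is not complete.*

## 4 Constructing Complete Models

This section proves Theorem 1. We first remove the potential registers, by a special case of the passage from register automata to unambiguous weighted automata [2].

**Lemma 1 (additive form).** *For a conjunction as in Theorem 1, there is a fixed digraph with initial and final nodes that has the following property. Each arc carries a letter, each arc and each initial node carries a weight in $\mathbb N^k$, and every word $w$ labels exactly one path from an initial to a final node. The total weight of this path is $R(w)$.*

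*Proof.* Consider one automaton. Attach to each position of its run a vector $\phi\in\{0,1\}^r$, computed backwards: $\phi=0$ at the end, and $\phi_p=e''_p+e'_p\phi'_p$ before a transition that is followed by $\phi'$. On this transition, $A_0+\sum_p\phi_pA_p$ increases by the constant $e_0+\sum_p\phi'_pe_p$. At the end it equals the result.

Take the pairs (state, $\phi$) as nodes and these increases as arc weights. The initial nodes are those of the initial state, weighted by the initial value of $A_0+\sum_p\phi_pA_p$. The final nodes are those with $\phi=0$. Finally, take the product of the $k$ digraphs. ∎

*Proof of Theorem 1.*

**[Proof of (1)].** We use the classical unfolding [18, 22] and its translation into clauses [6]. The vertices are the triples (position, node, accumulated weight). We keep the $O(n^{k+1})$ arcs used by the path of some word, and give each a 0/1 variable. The clauses state the following:

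- an arc implies its letter and, in the last layer, its result values;
- an arc implies one of the arcs preceding it and one of the arcs following it, whenever those layers exist;
- each literal on a signature or result variable implies one of the arcs that carry it.

In a stable store, any value of $S_1$ is carried by an arc whose variable can take the value 1. This arc extends to a full path of such arcs, and the letters and results of the path lie in the store. Hence an instance containing a stable store is feasible.

**[Proof of (2)].** As in the totalizer encoding [7], halve $[1,n]$ recursively. For each resulting interval $I$, let $Z_I$ encode the first node, the last node and the sum of the arc weights of the part of the path that reads $I$. It has $O(|I|^k)$ values, and summing over the intervals gives the stated size.

For $I$ with halves $I'$ and $I''$, post the invariant stating that the end nodes in $Z_I,Z_{I'},Z_{I''}$ match and that the weights add up. Post also the strongest invariants on $(Z_{\{i\}},S_i)$ and on $(Z_{[1,n]},R_\ell)$. The incidence graph of variables and invariants is a tree, so a stable store contains an assignment satisfying all of them. Such an assignment describes the path and the results of a signature. ∎

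## 5 Embedding Linear Equations into Time-Series Constraints

The lower bounds come from linear equations whose unknowns range over given lists. Section 5.1 defines this problem. Section 5.2 embeds one equation per constraint, and Section 5.3 embeds many equations per catalogue constraint.

### 5.1 Defining the List Problem

For $i\in[1,j]$, let $v_i=(1,i,\dots,i^{m-1})\in\mathbb Z^m$. Any $m$ of these vectors are linearly independent. The *solutions* of the *list problem* $\mathcal L(m,j,N)$ are the elements of
$$P=\Big\{t\in[-N,N]^j:\ \sum_{i=1}^j t_iv_i=0\Big\},$$
where intervals are intervals of integers. *Lists* $T=(T_1,\dots,T_j)$, with $T_i\subseteq[-N,N]$, are *solution-free* if $T_1\times\dots\times T_j$ does not meet $P$.

**Definition 5 (embedding).** A *template* is a word of length $n$ with one open position, called a *slot*, for each pair $(i,x)\in[1,j]\times[-N,N]$. Each slot is filled with one of two distinct letters, called *idle* and *active*. Let $w_t$ be the filling whose active slots are exactly the $(i,t_i)$. A conjunction *embeds* $\mathcal L(m,j,N)$ at length $n$ if there are a template and a vector $R^*$ such that:

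- **(E1)** $R(w_t)=R^*$ for every $t\in P$;
- **(E2)** for every filling $w$ with $R(w)=R^*$, there is $t\in P$ such that all the slots $(i,t_i)$ are active in $w$.

Given lists $T$, the instance $\mathcal I(T)$ fixes $R=R^*$ and the letters of the template. It allows both letters in slot $(i,x)$ if $x\in T_i$, and only the idle letter otherwise. By (E2), $\mathcal I(T)$ is infeasible when $T$ is solution-free.

All templates below can be padded on the left with the letter $=$ without changing any result. So it is enough to bound their length from above. In this section the constants may depend on $k$, $m$ and $j$, and we assume $j\ge3$.

### 5.2 Embedding One Equation per Constraint

**Lemma 2 (short embedding).** *There is a constant $C_1$ such that, at every length $n\ge C_1N$, the conjunction $\Gamma_k$ embeds $\mathcal L(k,j,N)$ and $\Delta_1$ embeds $\mathcal L(1,j,N)$.*

*Proof.* The template is a concatenation of $j$ segments. In segment $i$, we write $\square_x$ for the slot $(i,x)$. The active letter is $>$.

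**[Segments for $\Gamma_k$].** Let $u_i$ be the concatenation, over $\ell\in[1,k]$, of $i^{\ell-1}$ copies of ${<}{=}^\ell{<}$. The idle letter is $<$, and segment $i$ is
$${>}{>}\;u_i\,\square_N\,u_i\,\square_{N-1}\cdots u_i\,\square_{-N}\;u_i^{(j-1)N}.$$
Each slot lies between two letters $<$, so the only factors ${>}{>}$ are those that open the segments. The maximal occurrence starting at such a factor extends to the leftmost active slot of the segment, or to the end of the segment if there is none.

Exactly $jN+x$ copies of $u_i$ follow $\square_x$. Hence the segment contributes $1+(jN+x)\,i^{\ell-1}$ to $R_\ell$ if its leftmost active slot is $\square_x$, and $1$ if it has no active slot.

**[Segments for $\Delta_1$].** The idle letter is $=$, and every segment is
$${<}\;{=}^{(j-1)N-1}\;\square_{-N}\,\square_{-N+1}\cdots\square_N.$$
It contributes $jN+x$ if its leftmost active slot is $\square_x$, and $0$ if it has no active slot.

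**[Correctness].** In both cases, $R$ is a constant vector plus $\sum_i(jN+t_i)v_i$. The sum runs over the segments that have an active slot, and $\square_{t_i}$ is the leftmost such slot. Put $R^*=R(w_0)$, for which the first coordinate of the sum is $j^2N$. If some segment has no active slot, this coordinate is at most $(j-1)(j+1)N<j^2N$. So $R=R^*$ holds exactly when every segment has an active slot and $\sum_it_iv_i=0$. ∎

**Example 2 (a hole created by the domains).** Take $\Delta_1$ with $j=3$ and $N=1$. Each segment is ${<}{=}\,\square_{-1}\square_0\square_1$, and $R^*=9$. With $T_1=T_2=T_3=\{-1,1\}$, every plateau has width 2 or 4. The results 8 and 10 remain possible, but 9 does not. △

### 5.3 Embedding Many Equations into Catalogue Constraints

**Lemma 3 (long embedding).** *Let $k\le4$, $g\ge1$ and $m=kg$. There is a constant $C_2$ such that $\Delta_k$ embeds $\mathcal L(m,j,N)$ at every length $n\ge C_2N^{g+2}$.*

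*Proof.* **[Items].** For integers $z_1,\dots,z_4\ge2$, an *item* is the word
$${<}^{z_3+1}\;{=}^{z_1-1}\;\square\;{=}^{z_2-1}\;{<}^{z_4+1}\;{>},$$
with idle letter $<$ and active letter $>$. The template is the letter $>$ followed by one item for each slot. We attribute a gorge to the item containing its ascent.

An idle item has no proper plateau and no proper plain. It has one summit and one gorge, both of width $z_1+z_2+z_3+z_4+1$. An active item has one occurrence of each of the four patterns, of widths $z_1$, $z_2$, $z_4+1$ and $z_3+1$ in the order of Definition 1. Activating an item therefore changes $(R_1,\dots,R_4)$ by
$$(z_1,\ z_2,\ -z_1-z_2-z_3,\ -z_1-z_2-z_4).$$
The first $k$ entries are an invertible linear function of $(z_1,\dots,z_k)$. So two fillings have the same results for $\Delta_k$ if and only if the sums of $(z_1,\dots,z_k)$ over their active items are equal. We set $z_\ell=2$ for $\ell>k$.

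**[Digits].** Put $B=2Nj^m+1$, $G=(j+1)^j$ and $H=2j(2N+1)+1$. Cut the $m$ entries of $(x+N)v_i$ into $k$ groups of $g$ entries, and read group $\ell$ as a number $d_\ell(i,x)$ in base $B$. The item of slot $(i,x)$ has
$$z_\ell=2+H\big((j+1)^{i-1}+G\,d_\ell(i,x)\big)\qquad(1\le\ell\le k).$$
There are $O(N)$ items, each of length $O(N^{g+1})$. Put $R^*=R(w_0)$. Condition (E1) follows by linearity.

For (E2), consider a filling with the same sums as $w_0$. Reducing modulo $H$ shows that it has exactly $j$ active slots. Subtract $2j$, divide by $H$ and reduce modulo $G$. The digits in base $j+1$ then show that there is exactly one active slot $(i,t_i)$ for each $i$. It follows that $\sum_id_\ell(i,t_i)=\sum_id_\ell(i,0)$ for each $\ell$. These additions have no carries in base $B$, so $\sum_i(t_i+N)v_i=\sum_iNv_i$, which means that $t\in P$. ∎

## 6 Constructing Instances That Escape All Invariants

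This section proves the following theorem.

**Theorem 3 (lower bound for the list problem).** *Let $m,a,c\ge1$ be integers and let $0<\varepsilon\le1$. There are $j\ge3$ and $N_0$ such that the following holds whenever $N\ge N_0$ and a conjunction embeds $\mathcal L(m,j,N)$ at length $n$.*

*Consider a model of this conjunction for length $n$, of arity $a$ and with at most $N^c$ clauses. Suppose that it is a range model of size at most $N^{m+1-\varepsilon}$, or a domain model of size at most $N^{m-\varepsilon}$. Then there are solution-free lists $T$ such that every search tree for $\mathcal I(T)$ has at least $N^c$ leaves.*

The proof has five steps:

1. We count the solutions that remain after a few decisions (Section 6.1).
2. We show that, for most solutions, the value of each variable is shared by a well-spread set of solutions in which at most $m$ further coordinates are constant (Section 6.2).
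3. We choose solution-free lists that meet polynomially many well-spread sets (Section 6.3).
4. We keep a value when the constant coordinates of one of its sets lie in the lists, and show that this gives a stable store (Section 6.4).
5. We deduce the bound on search trees (Section 6.5).

Put $h=m+1$ for a range model and $h=m$ for a domain model, so that the size is at most $N^{h-\varepsilon}$. Put also
$$\gamma=\frac{\varepsilon}{2m+5},\qquad q=N^\gamma,\qquad b=\lfloor\sqrt q\rfloor,\qquad s=\lfloor 2c/\gamma\rfloor+1.$$
All constants below depend only on $m,a,c,\varepsilon$, and $N$ is assumed large with respect to them. For a variable $y$ and $t\in P$, we write $y(t)$ for $y(w_t)$.

### 6.1 Step One: Counting Solutions

An *anchor* is a tuple $\alpha\in[-N,N]^K$ with $K\subseteq[1,j]$ and $|K|\le s$. It will record the slots that the search has made active. Let $P_\alpha$ be the set of solutions extending $\alpha$. The *density* of a set $U\subseteq P_\alpha$ is $\mu(U)=|U|/|P_\alpha|$.

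**Lemma 4 (densities).** *There are constants $j\ge s+(a+2)m$ and $C\ge1$ such that, for every anchor $\alpha$, the set $P_\alpha$ is non-empty and the following hold.*

1. *Prescribing $e\le m+1$ coordinates outside $K$ defines a subset of $P_\alpha$ of density at most $CN^{-e}$.*
2. *Let $I\subseteq[1,j]\setminus K$ with $|I|\le am$, let $\xi\in\mathbb Z^I$ have at least $m$ non-zero entries, and let $z\in\mathbb Z^m$. The equation $\sum_{i\in I}\xi_it_iv_i=z$ defines a subset of $P_\alpha$ of density at most $CN^{-m}$.*

*Proof.* We first show that $|P_\alpha|=\Omega(N^{j-|K|-m})$. The entries of $v_i$ are polynomials in $i$ of degree less than $m$. Hence, for every step $d\ne0$ that keeps the indices in $[1,j]$,
$$\sum_{r=0}^m(-1)^r\binom mr v_{i+rd}=0.\tag{1}$$
Let $Q=2^{m+2}$. For each $i\in K$, choose $Q$ steps $d$ so that all the sets $\{i+d,\dots,i+md\}$ are disjoint from one another and from $K$. A greedy choice succeeds if $j$ is a large enough constant. Indeed, each $i$ admits at least $\lfloor(j-1)/(2m)\rfloor$ steps, at most $s+smQ$ indices are ever forbidden, and each forbidden index excludes at most $m$ steps.

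Write each $\alpha_i$ as a sum of $Q$ integers of absolute value at most $N/Q+1$, and add up the corresponding multiples of (1). The coefficients form an integer vector $t^0$ that extends $\alpha$ and satisfies $\sum_it^0_iv_i=0$. Outside $K$, its entries have absolute value at most $2^m(N/Q+1)\le N/2$.

The integer vectors that vanish on $K$ and satisfy $\sum_it_iv_i=0$ form a lattice of rank $j-|K|-m$, which does not depend on $N$. It has $\Omega(N^{j-|K|-m})$ points of maximum norm at most $N/2$. Adding them to $t^0$ gives the claimed number of elements of $P_\alpha$.

For (1), choose $m$ further indices outside $K$. The coordinates at these indices are determined by the others, so the subset has at most $(2N+1)^{j-|K|-e-m}$ elements.

For (2), choose $m$ indices where $\xi$ is non-zero and $m$ indices outside $K\cup I$. Given all the other coordinates, the new equation determines the first group, and then the equation of $P$ determines the second. So the subset has at most $(2N+1)^{j-|K|-2m}$ elements. ∎

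From now on, $j$ is the constant of Lemma 4.

### 6.2 Step Two: Covering the Solutions by Pieces

**Definition 6 (piece, core).** Fix an anchor $\alpha$. A *piece* is a set $U\subseteq P_\alpha$ with $\mu(U)\ge q^2N^{-h}$ such that, for each $i\notin K$, one of the following holds:

- the coordinate $t_i$ is constant on $U$;
- no value of $t_i$ occurs in more than $|U|/q^2$ tuples of $U$.

The *core* of $U$ is the set of pairs $(i,t_i)$ for the constant coordinates $i\notin K$. A core *lies in* the lists $T$ if $x\in T_i$ for each of its pairs $(i,x)$.

By Lemma 4(1), a set with $h$ constant coordinates outside $K$ has density at most $CN^{-h}<q^2N^{-h}$. So a core has at most $h-1\le m$ pairs.

**Lemma 5 (covering by pieces).** *For every anchor $\alpha$, there is a piece $P'_\alpha$ with empty core that has the following property. For each $t\in P'_\alpha$ and each variable $y$, there is a piece $U_\alpha(t,y)\subseteq P'_\alpha$ that contains $t$ and on which $y$ is constant.*

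*Proof.* **[Dense sets contain pieces].** Start from any set of density at least $q^{2h+2}N^{-h}$. While some non-constant coordinate has a value occurring in more than a fraction $1/q^2$ of the tuples, keep only the tuples with that value. During the first $h$ steps the density stays at least $q^2N^{-h}$, and each step makes a new coordinate constant. Since $h$ constant coordinates outside $K$ are impossible at that density, the process stops before step $h$, and it stops at a piece.

**[Pruning].** Start from $P'=P_\alpha$. Suppose that, for some $t\in P'$ and some variable $y$, no piece inside $P'$ contains $t$ and makes $y$ constant. Then delete $t$, and charge it to the literal $y=y(t)$. Repeat as long as possible, and let $P'_\alpha$ be the set that remains.

The tuples charged to one literal contain no piece. Otherwise, when the first member of that piece was deleted, the whole piece was still inside $P'$, which contradicts the rule. The number of literals is the size of the model. So the deleted tuples have total density at most
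$$N^{h-\varepsilon}\,q^{2h+2}N^{-h}\le N^{-\varepsilon}q^{2m+4}=1/q.$$
Hence $\mu(P'_\alpha)\ge1/2\ge q^2N^{-h}$. By Lemma 4(1), each value of a coordinate outside $K$ occurs in at most a fraction $2C/N\le1/q^2$ of $P'_\alpha$. Thus $P'_\alpha$ is a piece with empty core. ∎

We fix the pieces $U_\alpha(t,y)$, and write $\kappa_\alpha(t,y)$ for their cores. They depend on the model, and are chosen before the lists.

### 6.3 Step Three: Choosing Solution-Free Lists

**Definition 7 (test).** A *test* consists of an anchor $\alpha$, a non-empty set $W\subseteq P_\alpha$ and a set $I\subseteq[1,j]\setminus K$ with $|I|\le am$, such that:

- for $i\in I$, no value of $t_i$ occurs in more than $|W|/q$ tuples of $W$;
- $|I|\le m$ or $\mu(W)\ge qN^{-m}$.

**Lemma 6 (lists meeting all tests).** *For every constant $A$, there is a constant $\beta>0$ with the following property for large $N$. Given at most $N^A$ tests, there are solution-free lists $T$ such that, in each test, at least $\beta|W|$ tuples $t\in W$ satisfy $t_i\in T_i$ for all $i\in I$.*

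*Proof.* Put $f=\lfloor A/\gamma\rfloor+1$, $\eta=j^{-j}/2$ and $\beta=\eta^{jf}$.

**[Construction].** Perform $jf$ independent *trials*. In each trial, draw $\lambda$ uniformly from $(\mathbb R/\mathbb Z)^m$. Independently, draw $\theta_1,\dots,\theta_j\in\mathbb R/\mathbb Z$ uniformly subject to $\sum_i\theta_i=1/2$. Any $j-1$ of the $\theta_i$ are then independent and uniform.

Let $J$ be the open arc $(-\frac1{2j},\frac1{2j})$. The pair $(i,x)$ *passes* the trial if
$$x\langle\lambda,v_i\rangle+\theta_i\in J.$$
Let $T_i$ be the set of $x\in[-N,N]$ such that $(i,x)$ fails fewer than $f$ trials.

**[The lists are solution-free].** Suppose that $t\in P$ and $t_i\in T_i$ for all $i$. The $j$ pairs $(i,t_i)$ have fewer than $jf$ failures in total, so they all pass some common trial. In that trial, $j$ points of $J$ add up to $\langle\lambda,\sum_it_iv_i\rangle+1/2=1/2$, which is impossible.

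**[One trial].** Fix a test and a subset $W'\subseteq W$ with $|W'|\ge\beta|W|$. Let $Z$ be the fraction of tuples $t\in W'$ for which all pairs $(i,t_i)$ with $i\in I$ pass a given trial. Since $|I|<j$, we have $\mathbb E Z=j^{-|I|}\ge2\eta$.

Let $\psi(u)$ be the measure of $J\cap(J+u)$. Its Fourier coefficients $\hat\psi(\nu)=|\widehat{1_J}(\nu)|^2$ are non-negative. They sum to $1/j$, and $\hat\psi(0)=j^{-2}$. Given $\lambda$, two tuples $t,t'$ are both counted in $Z$ with probability
$$\prod_{i\in I}\psi\big((t_i-t'_i)\langle\lambda,v_i\rangle\big).$$
Expand each factor into its absolutely convergent Fourier series, and average over $\lambda$ and over independent uniform $t,t'\in W'$. The term of index $\xi=0$ equals $(\mathbb EZ)^2$, so
$$\operatorname{Var}Z=\sum_{\xi\in\mathbb Z^I\setminus\{0\}}\Big(\prod_{i\in I}\hat\psi(\xi_i)\Big)\Pr_{t,t'}\Big[\sum_{i\in I}\xi_i(t_i-t'_i)v_i=0\Big].\tag{2}$$
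We bound the probability in (2) in two cases.

- **Case 1: $\xi$ has at most $m$ non-zero entries.** The corresponding $v_i$ are independent. So the event forces $t_i=t'_i$ at any fixed index with $\xi_i\ne0$, which has probability at most $1/(\beta q)$.
- **Case 2: $\xi$ has more than $m$ non-zero entries.** Then $|I|>m$, so $\mu(W')\ge\beta qN^{-m}$. For each $t'$, Lemma 4(2) bounds the probability by $C/(\beta q)$.

The products in (2) sum to at most 1, so $\operatorname{Var}Z\le C/(\beta q)$. By Chebyshev's inequality, $\Pr[Z<\eta]\le C'/q$, where $C'=C/(\beta\eta^2)$.

**[All trials].** Go through the trials in order, starting with $W'=W$. If $Z\ge\eta$, replace $W'$ by the set of tuples counted in $Z$. Otherwise call the trial *bad* and leave $W'$ unchanged. Throughout, $|W'|\ge\eta^{jf}|W|=\beta|W|$. So each trial is bad with probability at most $C'/q$, conditionally on the earlier trials.

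The probability of at least $f$ bad trials is therefore at most $2^{jf}(C'/q)^f$. As $\gamma f>A$, this is less than $N^{-A}$ for large $N$. Hence some outcome has fewer than $f$ bad trials in every test. For that outcome, each tuple of the final set $W'$ has $t_i\in T_i$ for all $i\in I$, because $(i,t_i)$ can fail only bad trials. ∎

### 6.4 Step Four: Building a Stable Store

Given an anchor $\alpha$ and lists $T'$, define for each variable $y$
$$D_{\alpha,T'}(y)=\{\,y(t):\ t\in P'_\alpha\text{ and }\kappa_\alpha(t,y)\text{ lies in }T'\,\}.\tag{3}$$

**Lemma 7 (stable stores).** *There are solution-free lists $T$ such that $D_{\alpha,T'}$ is a stable store for every anchor $\alpha$ and for all lists $T'$ obtained from $T$ by removing at most $b$ values in total.*

*Proof.* **[Requests].** Consider an anchor $\alpha$ and a piece $U$ that is either $P'_\alpha$ or one of the $U_\alpha(t,y)$. A *request* on $U$ consists of a subset $U'\subseteq U$ and a set of variables $Y(t)$ for each $t\in U'$. We make the following requests on each such $U$.

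- **(a)** For each variable $y$, two requests with $Y(t)=\{y\}$. In the first, $U'$ consists of $\lceil|U|/(2a)\rceil$ tuples of $U$ with the smallest values of $y$. In the second, it consists of as many tuples with the largest values. Ties are broken arbitrarily.
- **(b)** For each clause, a request with $U'=U$, where $Y(t)$ contains only the variable of the first literal of the clause that $w_t$ satisfies.
- **(c)** In a domain model only, for each non-empty set $Y$ of at most $a$ variables, a request with $U'=U$ and $Y(t)=Y$.

There are at most $2^j(2N+1)^s$ anchors and at most $1+(2N+1)^jN^{m+1}$ such pieces per anchor. Each piece has at most $2N^{m+1}+N^c+N^{a(m+1)}$ requests. The total is at most $N^A$ for a constant $A$.

**[From requests to tests].** Fix a request. For $t\in U'$, let $I(t)$ be the set of indices that occur in some $\kappa_\alpha(t,y)$ with $y\in Y(t)$, but not in the core of $U$. Let $I$ be a most frequent value of $I(t)$, and let $W=\{t\in U':I(t)=I\}$. Then
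$$|W|\ge\frac{|U|}{2a\,2^j}\ge\frac{|U|}{q}.$$
At an index of $I$, each value occurs at most $|U|/q^2\le|W|/q$ times. In a range model, $Y(t)$ is a singleton, so $|I|\le m$. In a domain model, $|I|\le am$ and $\mu(W)\ge\mu(U)/q\ge qN^{-m}$. In both cases $(\alpha,W,I)$ is a test. Let $T$ be the lists that Lemma 6 gives for all these tests.

**[Answering requests].** Fix $\alpha$ and $T'$, and write $D$ for $D_{\alpha,T'}$. In a test, the removed values affect at most $b|W|/q<\beta|W|$ tuples at the indices of $I$. So some $t\in W$ has $t_i\in T'_i$ for all $i\in I$.

This tuple belongs to $U$, and hence agrees with the core of $U$. If that core lies in $T'$, then so does $\kappa_\alpha(t,y)$ for each $y\in Y(t)$. We have shown:

> $(*)$ If the core of $U$ lies in $T'$, then every request on $U$ has a tuple $t\in U'$ with $y(t)\in D(y)$ for all $y\in Y(t)$.

Applying $(*)$ to the requests (a) on $P'_\alpha$ shows that every $D(y)$ is non-empty. So $D$ is a store.

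**[Supports].** Let $x\in D(y)$. By (3), there is a piece $U=U_\alpha(t_0,y)$ on which $y=x$ and whose core lies in $T'$. We find a support for $x$ in each constraint involving $y$.

- **A clause.** Request (b) gives $t\in U$ and a literal $y'=y'(t)$ of the clause with $y'(t)\in D(y')$. This literal is compatible with $y=x$, because $y(t)=x$. Any values from $D$ for the remaining variables complete a domain support.
- **An invariant of a domain model.** Request (c) for its variables gives $t\in U$ whose values on all these variables lie in $D$. The signature $w_t$ satisfies every invariant, so these values form a domain support.
- **An invariant of a range model.** Let $y'$ be one of its variables. By the first request (a) for $y'$, fewer than $|U|/(2a)$ tuples of $U$ have $y'(t)<\min D(y')$. By the second, fewer than $|U|/(2a)$ have $y'(t)>\max D(y')$. There are at most $a$ variables, so some $t\in U$ respects all their bounds. The values of $w_t$ form a range support.

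Hence $D$ is stable. ∎

### 6.5 Step Five: Bounding the Search Trees

*Proof of Theorem 3.* Take the lists $T$ of Lemma 7, and a search tree for $\mathcal I(T)$. Only slots have more than one value in $\mathcal I(T)$. So each inner node makes some slot $(i,x)$, with $x\in T_i$, idle in one child and active in the other.

Given a string of $b$ bits with exactly $s$ ones, descend from the root as follows. Let $(i,x)$ be the slot on which the current node branches.

- If a slot with the same index $i$ has already been made active, go to the idle child without reading a bit.
- Otherwise read the next bit. Go to the active child on a one, and to the idle child on a zero.

Stop when the string is exhausted.

We claim that no node met in this way is a leaf. At such a node, let the anchor $\alpha$ record the slots made active. Let $T'$ be $T$ without the values whose slots were made idle by reading a zero. The store $D=D_{\alpha,T'}$ is stable by Lemma 7. It is contained in the instance of the node, for the following reasons.

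- All the words $w_t$ with $t\in P_\alpha$ have the letters of the template and, by (E1), the results $R^*$.
- For $i\in K$, these words make $(i,\alpha_i)$ active and all other slots of index $i$ idle, which the node allows.
- For $i\notin K$, the node allows every slot $(i,x)$ to be idle. If $D$ also allows it to be active, then $t_i=x$ throughout a piece whose core lies in $T'$. Thus $x\in T'_i$, and the node allows the active letter.

So the node is not refuted, which proves the claim.

Two different strings lead to different children when their first differing bit is read. They therefore end in disjoint subtrees. Hence the tree has at least $\binom bs=\Omega(N^{\gamma s/2})$ leaves. Since $\gamma s/2>c$, this is at least $N^c$ for large $N$. ∎

## 7 Deriving the Bounds for Time-Series Constraints

We now combine the two embeddings with Theorem 3.

*Proof of Theorem 2.* We may assume $\varepsilon\le1$.

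**[$\Gamma_k$ and $\Delta_1$].** Apply Theorem 3 with $m=k$, and with $\varepsilon/2$ and $c+1$ in place of $\varepsilon$ and $c$. This fixes $j$. Lemma 2 gives an embedding with $N=\lfloor n/C_1\rfloor$. For large $n$, we have $n^{h-\varepsilon}\le N^{h-\varepsilon/2}$ for $h\in\{k,k+1\}$, and $n^c\le N^{c+1}$. The claim follows.

**[Domain models for $\Delta_k$].** Choose $g$ with $(kg-1)/(g+2)>k-\varepsilon$. Apply Theorem 3 with $m=kg$, and with $1$ and $c(g+2)+1$ in place of $\varepsilon$ and $c$. Lemma 3 gives an embedding with $N=\lfloor(n/C_2)^{1/(g+2)}\rfloor$. For large $n$, we have $n^{k-\varepsilon}\le N^{m-1}$ and $n^c\le N^{c(g+2)+1}$. The claim follows. ∎

**Corollary 1 (no database completes the usual model).** *Consider a fixed conjunction that contains the SUM_WIDTH constraints of the proper plateau, the proper plain and the summit. Take models of size $O(n^2)$, such as those of Example 1, with any invariants of bounded arity and polynomially many clauses, all propagated to domain consistency. For every $c$ and all large $n$, there is an infeasible instance for which every search tree has at least $n^c$ leaves. The same holds for the pair $\Gamma_2$ with range models.*

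*Proof.* Regard the results of any further constraints as auxiliary variables, and apply Theorem 2 to $\Delta_3$, respectively $\Gamma_2$, with $\varepsilon=1/2$. ∎

## 8 Conclusion

For the conjunctions studied here, what bounded-arity invariants can propagate is limited by the total domain size of the variables on which they are stated. Over conjunctions of $k$ constraints with incremental automata, the worst-case exponent of a complete model is $k+1$ under range consistency and $k$ under domain consistency, even with polynomially many extra clauses. Under range consistency, unfolding the registers is therefore optimal in the worst case up to a factor $n^{o(1)}$.

The lower bounds are asymptotic, and their instances restrict signature variables all along the sequence. They are compatible with the gains measured in [5], and they do not cover branching on auxiliary variables or clause learning. For the catalogue conjunctions $\Delta_2$, $\Delta_3$ and $\Delta_4$, the exponent of range models lies between $k$ and $k+1$, and we leave its exact value open.
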